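# Supervised Topic Modeling with Absent Topics: Minimax Rates and Limits of Inference

Claude

*Autonomous unpublished manuscript*

**Summary.** Log-contrast regression on latent topic proportions needs a rule for topics that are absent from a document. Wu, Zhang and Cai code them as zero and bound the estimation error through the harmonic mean of the positive proportions. We determine what can be achieved when this mean is bounded below and the design is well conditioned, but individual proportions may be small.

Suppose that the word-topic matrix is known, the number of topics is fixed, at least nine coefficients may be nonzero, and each of $n$ documents has $N\gtrsim\log^5 n$ words. For well-conditioned overlapping topics whose anchor words have probability $O(1/N)$, the minimax squared error with Gaussian responses of known variance is of order
$$\frac1n+\frac{1}{N\log^4(e+n/N)}.$$
For logistic responses the exponent 4 becomes 3. The parametric rate thus requires $N\gtrsim n$. For every word-topic matrix it requires $N\gtrsim\sqrt n/\log^{3/2}n$. These statements follow from bounds that also cover growing numbers of topics, sparse coefficients and negative moments of any order. When $N=o(n)$ and the anchor probability is $o(1/N)$, we also show that uniformly valid confidence intervals must be longer than $n^{-1/2}$ in order, even at some parameters with no small proportions.

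**Keywords:** Supervised topic modeling, structural zeros, minimax lower bounds, polynomial approximation, confidence intervals

## 1. Introduction

A document usually discusses only a few of the topics in a corpus, so its vector of topic proportions has many zeros. The log-contrast model (Aitchison and Bacon-Shone, 1984) is defined only for positive proportions. Wu, Zhang and Cai, abbreviated WZC below, reconcile the two by taking logarithms on the support of each document and setting the other covariates to zero. Their risk bound depends on small proportions only through the harmonic mean $\mu$ of the positive ones. For a fixed number of well-conditioned topics and $\mu$ bounded below, it is of order $1/n$.

Their support recovery step uses a lower bound on every positive expected word frequency. This paper asks how far the theory can be extended without an entrywise restriction of that kind.

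The obstacle is simple to describe. A bound on $\mu$ allows a fraction $t$ of the documents to contain topics of weight about $t$. For small $t$, the words do not distinguish such topics from absent ones. Yet the log ratio of two small weights can move the response by a constant. We show that this effect often dominates the risk, and we find its order.

### 1.1. Problem Formulation

Let $A\in\mathbb R^{p\times K}$ and $W\in\mathbb R^{K\times n}$ be deterministic matrices whose columns are probability vectors. Document $i$ consists of $N$ independent words drawn from $AW_i$. Define
$$X(w)_k=\begin{cases}\log w_k,&w_k>0,\\0,&w_k=0,\end{cases}\qquad X_i=X(W_i).$$
All documents and responses are independent, and $y_i$ has mean $\dot\psi(X_i^\top\beta)$. We consider two models.

* **Linear:** $y_i$ is normal with mean $X_i^\top\beta$ and variance one. We set $\iota=1$.
* **Logistic:** $y_i$ is Bernoulli and $\dot\psi(\eta)=e^\eta/(1+e^\eta)$. We set $\iota=0$.

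The matrix $A$ is known, which only strengthens the lower bounds. For $2\le s\le K$, the coefficient vector lies in
$$\mathcal B=\{\beta:\mathbf 1^\top\beta=0,\ \|\beta\|_0\le s,\ \|\beta\|_2^2\le B\}.$$

Fix $\alpha>0$, $0<a\le1/3$, $0<\kappa\le1/10$ and $H\ge8\cdot3^\alpha$. Call a document *clear* if all its positive weights are at least $a$. Let $\mathcal W(H,\kappa)$ be the set of designs $W$ such that

* **(W1)** $n^{-1}\sum_i\sum_{k:W_{ki}>0}W_{ki}^{-\alpha}\le H$;
* **(W2)** each topic occurs in at most $Hn/K$ documents;
* **(W3)** $(K/n)\sum_{i\text{ clear}}(X_i^\top v)^2\ge\kappa\|v\|_2^2$ whenever $\mathbf 1^\top v=0$.

The parameter space is $\Theta=\mathcal B\times\mathcal W(H,\kappa)$.

For $\alpha=1$, the left side of (W1) lies between $1/\mu$ and $1/\mu^2$, by the Cauchy–Schwarz inequality. So (W1) is then the harmonic mean condition. It forces documents to have few topics on average, which explains the factors of $K$ in (W2) and (W3). For bounded $K$ and small $a$, (W1) makes the contribution of the documents that are not clear small, and (W3) amounts to the usual eigenvalue condition.

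An anchor word of a topic has positive probability under that topic only. We describe the word-topic matrix by a number $\rho\in[0,1]$. The upper bound uses (A1) and the lower bounds use (A2), in which $r$ is a fixed integer.

* **(A1)** There is a matrix $\Gamma$ with $\Gamma A=I_K$ whose columns have $\ell_1$ norm at most $\gamma$. The anchor words of each topic $k$ have total probability $\rho_k\ge\rho$.
* **(A2)** There is a set $V$ of words such that, for all $k,k'\le3r+3$, we have $A_{jk}\le\gamma A_{jk'}$ for $j\in V$, and $\sum_{j\notin V}A_{jk}\le\rho$.

Every $A$ satisfies (A2) with $V=\emptyset$ and $\rho=1$. For any $\rho$ and any fixed $k_0$ with $3r+3\le k_0\le K$, both conditions hold with $\gamma=k_0+1$ for
$$A_\rho=\begin{pmatrix}(1-\rho)\bar A\\ \rho I_K\end{pmatrix},\qquad \bar A=\operatorname{diag}\Big(\tfrac12I_{k_0}+\tfrac1{2k_0}\mathbf 1\mathbf 1^\top,\ I_{K-k_0}\Big).\tag{1}$$
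To see this, take $\Gamma=(\bar A^{-1},I_K)$ and let $V$ be the first $K$ words.

### 1.2. Methods, Main Results, and Our Contribution

For $L\ge1$ define
$$\tau_L=\frac1{N^{1/2}L^{3/2}+N\rho L},\qquad \pi_L=\frac{K\tau_L^\alpha}{L^{\iota/2}},\qquad R=\frac{n\pi_1^2}{K}.$$
Here $\tau_L$ is the smallest topic weight that a polynomial method of degree $L$ separates from zero, and $\pi_L$ is the resulting error in $\beta$. We assume throughout that
$$n\ge K^2,\qquad \pi_1\le(\log n)^{-1-3\alpha/2}.\tag{2}$$
For $\alpha=1$, the second condition holds if $N\ge K^2\log^5n$. Since $\tau_1\ge1/(2N)$, it always implies $2N\ge\log^{3/2}n$.

We bound the minimax risk above and below by a sparse regression term plus $\pi_L^2$, with $L$ logarithmic. The bounds agree up to constants in the regimes of Corollary 3.3. For fixed $K$, $s\ge9$ and $\alpha=1$, and under (2), they give the following rates for the matrices (1).

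| Anchor probability | Linear model | Logistic model |
|---|---|---|
| $\rho\lesssim1/N$ | $\dfrac1n+\dfrac1{N\log^4(e+n/N)}$ | $\dfrac1n+\dfrac1{N\log^3(e+n/N)}$ |
| $\rho\asymp1$, with $N\le n^{1/2-\epsilon}$ | $\dfrac1{N^2\log^3n}$ | $\dfrac1{N^2\log^2n}$ |

The lower bound does not rest on a special design. It holds in a shrinking neighborhood of every design of clear documents that meets (W1)–(W3) with some slack, provided that documents have at most $r$ topics and $s\ge3r+3$. The upper bound uses signed document weights that suppress documents with undetected topics. Theorem 4.1 gives a further lower bound for the length of confidence intervals.

### 1.3. Related Work

The closest results are those of WZC and Shi et al. (2022). The latter obtain minimax rates for log-contrast regression from counts when all proportions are positive and comparable. Neither lower bound has a term that stays polynomially large in $1/N$ as $n$ grows polynomially. For regression that is linear in the proportions, Battaglia et al. (2024) show that plug-in inference is biased when $N\asymp\sqrt n$, and Jiang (2026) obtains root-$n$ inference at fixed $N$ under a Dirichlet model. The obstruction studied here applies to all estimators and can persist until $N\asymp n$. Models for compositions with structural zeros include Alzeley and Tsagris (2026) and Schwob and Datta (2026). We know of no earlier minimax analysis of such zeros in latent regression covariates.

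Several tools come from other problems. Moment matching and polynomial approximation follow Cai and Low (2011) and Wu and Yang (2019). Carpentier et al. (2021) compose Chebyshev polynomials with an exponential, gaining a factor $\log^{-3/2}$ in a one-sided Gaussian problem. Fourier methods for mean-shift contamination were developed by Cai and Jin (2010) and Kotekal and Gao (2024), and the latter obtain a sharp factor $\log^{-1/2}$. Wang et al. (2026) study adaptive confidence intervals in that location model. Splitting a signed measure into two contaminating laws is used by Chen et al. (2018). Our estimator also uses a thresholded left inverse (Arora et al., 2016), jackknife bias correction (see Jiao and Han, 2020), and score constraints as in Candès and Tao (2007).

In our problem there is no external contamination. Every document obeys the model, and the same small weights determine both its words and its response. The main new step is a family of perturbations along which these two effects can be controlled separately.

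### 1.4. Organization

Section 2 defines the estimator. Section 3 gives the risk bounds and compares them with WZC. Section 4 treats confidence intervals and Section 5 lists what remains open. All proofs are in the Supplement that follows.

### 1.5. Notation

Positive constants $c,C$ depend only on $(\alpha,a,B,H,\kappa,\gamma,r)$, and $n$ exceeds such a constant. We write $e_k$ for a coordinate vector and $T_L$ for the Chebyshev polynomial of degree $L$. For a complex measure $F$ and a probability measure $P$, $\|F\|_1$ is the total variation norm and $\|F\|_P^2=\int|dF/dP|^2dP$. Both norms are multiplicative over products, and $\|F\|_1\le\|F\|_P$. The squared Hellinger distance is $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

## 2. Estimation

Split each document at random into three batches of $\lfloor N/3\rfloor$ words. The batches serve to detect the main topics, to weight the document, and to estimate its covariates.

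### 2.1. Detection of the Main Topics

Let $\hat W_i$ be the average of the columns $\Gamma_{\cdot j}$ over the words $j$ in the first batch. Put
$$S_i=\{k:\hat W_{ki}\ge a/2\},\qquad t_i=\sum_{k\notin S_i}W_{ki}.$$
Thus $t_i$ is the unknown total weight of the undetected topics.

### 2.2. Weights for the Documents

Fix an integer $1\le L\le\log n$ and let $\theta=\max\{\rho,\sqrt{L/N}\}$. To each word $j$ in the second batch attach a number $\zeta$ as follows.

* If $\rho\le\sqrt{L/N}$, let $\zeta=\theta\sum_{k\notin S_i}\Gamma_{kj}$.
* Otherwise, let $\zeta=\rho/\rho_k$ if $j$ is an anchor word of a topic $k\notin S_i$, and let $\zeta=0$ if it is not.

In both cases $\mathbb E(\zeta\mid S_i)=\theta t_i$. Call these numbers $\zeta_1,\zeta_2,\ldots$ and write
$$G_L(x)=x\left\{\frac{1-T_L(x)}{L^2(1-x)}\right\}^{\lceil\alpha\rceil}=\sum_{j\le\lceil\alpha\rceil L}g_jx^j.$$
With $m=\lfloor N/(3\lceil\alpha\rceil L)\rfloor$, the weight of document $i$ is
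$$\hat g_i=\sum_jg_j\prod_{l\le jm}(1-\zeta_l).$$

**Lemma 2.1.** *Assume (A1) and condition on the first batch. Then $\mathbb E\hat g_i^4\le C^L$. If $t_i=0$, then $\mathbb E\hat g_i=1$. If $t_i>0$, then $0\le\mathbb E\hat g_i\le\min\{1,C(\tau_L/t_i)^\alpha\}$.*

### 2.3. Estimation of β

Fix a smooth, compactly supported function $\ell$ that equals $\log$ on $[a/4,1]$. Let $J=\lceil12\alpha\rceil+3$, and let $d_1,\ldots,d_J$ solve
$$\sum_jd_j=1,\qquad\sum_jd_jj^{-l}=0\quad(1\le l<J).$$
Let $\hat W_i^{(j)}$ be the average of the columns of $\Gamma$ over the first $j\lfloor N/(3J)\rfloor$ words of the third batch. Put $\hat X_{ik}^{(j)}=\ell(\hat W_{ki}^{(j)})1\{k\in S_i\}$.

Let $\omega=\sqrt{aL/B}/\{4\log(4/a)\}$ and define
$$\phi_L(y,\eta)=\begin{cases}\omega^{-1}e^{\omega^2/2}\sin\{\omega(y-\eta)\}&\text{in the linear model},\\ y-\dot\psi(\eta)&\text{in the logistic model}.\end{cases}$$
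The estimated score of degree $L$ is
$$\hat U_L(b)=\frac Kn\sum_{i=1}^n\hat g_i\sum_{j=1}^Jd_j\hat X_i^{(j)}\phi_L\big(y_i,b^\top\hat X_i^{(j)}\big).$$

Its bias is small in $\ell_1$ and its noise is small in $\ell_\infty$. Accordingly, set $\lambda=\sqrt{K\log K/n}$ and $\lambda_L=C_0^L\lambda$, where $C_0\ge2$ is the constant in Lemma S.1, and define the norm
$$\|x\|_{(L)}=\min_{x=x'+x''}\max\{\|x'\|_1/\pi_L,\ \|x''\|_\infty/\lambda_L\}.$$

**Algorithm 1.**

1. Set $L=\max\{1,\lfloor\log(\pi_1/\lambda)/(2\log C_0)\rfloor\}$.
2. Compute $\hat U_1$ and $\hat U_L$, each with the weights of its own degree.
3. Output a minimizer $\hat\beta$ over $b\in\mathcal B$ of $\max\{\|\hat U_1(b)\|_{(1)},\|\hat U_L(b)\|_{(L)}\}$.

The score of degree one has less noise and the score of degree $L$ has less bias. Using both avoids paying the larger noise on all $s$ coordinates.

## 3. Estimation Optimality

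**Theorem 3.1.** *Assume (2) and (A1), and let $L_*=\log(e+R/\log K)$. Algorithm 1 satisfies*
$$\sup_\Theta\mathbb E\|\hat\beta-\beta\|_2^2\le C\left\{\frac{Ks\log K}{n}+\pi_{L_*}^2\right\}.$$

Call a design $W^0$ *regular* if it belongs to $\mathcal W(H/2,2\kappa)$ and each of its documents is clear and has at most $r$ topics. An example with $r=2$ is the cyclic design
$$W_i^0=\tfrac13e_i+\tfrac23e_{i+1},\qquad\text{indices modulo }K.\tag{3}$$
Its $K$ distinct covariate vectors form a circulant matrix with singular values at least $\log2$, which gives (W3). Define the neighborhood
$$\Theta(W^0)=\Big\{(\beta,W)\in\Theta:\max_i\|W_i-W_i^0\|_1\le\sqrt{\log n/N}\Big\}.$$

**Theorem 3.2.** *Assume (2), (A2) and $s\ge3r+3$. Let $R'=nN\rho\tau_1^{1+\alpha}$ and $L^*=\log(e+R+R')$. For every regular $W^0$,*
$$\inf_{\hat\beta}\sup_{\Theta(W^0)}\mathbb E\|\hat\beta-\beta\|_2^2\ge c\left\{\frac{Ks\log(eK/s)}{n}+\pi_{L^*}^2\right\}.$$

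**Corollary 3.3.** *Assume (2), (A1), (A2) with $r=2$, and $s\ge9$. Suppose that $K$ is bounded or $\log K\le s\le\sqrt K$. Suppose also that $R'\lesssim R$, or that $R\ge n^\epsilon$ for a fixed $\epsilon>0$. Then*
$$\inf_{\hat\beta}\sup_\Theta\mathbb E\|\hat\beta-\beta\|_2^2\asymp\frac{Ks\log K}{n}+\pi_{\log(e+R)}^2,$$
*with constants that may also depend on those in these hypotheses. In particular, for $\alpha=1$, $\rho\lesssim K/N$ and $N\ge K^2\log^5n$, the minimax rate is*
$$\frac{Ks\log K}{n}+\frac{K^2}{N\log^{3+\iota}(e+Kn/N)}.\tag{4}$$

A single anchor word with corpus frequency $1/p$ corresponds to $\rho\asymp K/p$. The condition $\rho\lesssim K/N$ then reads $N\lesssim p$, which includes the short-document regime of WZC. For fixed $K$, the rate (4) is $O(1/n)$ if and only if $N\gtrsim n$.

**Remark 1 (Every word-topic matrix).** Theorem 3.2 applies to every $A$ with $\rho=1$. This includes $A=I_K$, for which the topic of each word is observed. The minimax risk over $\Theta$ is nonincreasing in $N$. Hence, for fixed $K$ and $s\ge9$, a risk of order $1/n$ always requires
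$$N\gtrsim n^{1/(2\alpha)}/(\log n)^{1+\iota/(2\alpha)}.$$
No bound on a single negative moment avoids a polynomial document length.

**Remark 2 (Comparison with WZC).** Take $\alpha=1$, $K=k_0=27$, $s=9$, the matrix (1) with $0<\rho\le1/2$, and the design (3). Every topic has an anchor word. Throughout $\Theta(W^0)$, the matrices $A$ and $WW^\top/n$ are well conditioned, as is $XX^\top/n$ on $\mathbf 1^\perp$. Moreover $\mu\ge1/H$, and the variance parameter of WZC satisfies
$$\sigma^2=\max_{i,k}N^{-1}e_k^\top\{A^\top\operatorname{diag}(AW_i)^\dagger A\}^{-1}e_k\le16/N,$$
because the matrix in braces dominates $(1-\rho)^2\bar A^\top\bar A$.

The right side of their Theorem 3.1 is therefore $O(1/n)$ on this class. When $N\asymp n^{1/3}$, for example, no estimator achieves it. Their theorem also assumes a normal approximation for the estimated proportions, which their Lemma 2.1 states under a minimum-frequency condition. Our result shows that a restriction beyond $\mu$, $\sigma$ and conditioning is indispensable.

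Conversely, if all documents are clear, then (W1) holds for every $\alpha$ with a suitable $H$. Our Theorem 3.1 then gives the rate $Ks\log K/n$ whenever $N\ge n^\epsilon$, for any fixed $\epsilon>0$.

## 4. Statistical Inference with Absent Topics

One might hope for short confidence intervals when the true design has no small weights. With rare anchor words, the data cannot rule out such weights accurately enough.

**Theorem 4.1.** *Under the assumptions of Theorem 3.2, let $W^0$ be regular and suppose that*
$$q:=K\big(\sqrt{KnN}+nN\rho\big)^{-\alpha/(1+\alpha)}\ge\sqrt{K/n}.$$
*There is a $\beta^0\in\mathcal B$ such that every confidence interval for $\beta_1$ with coverage at least $0.95$ throughout $\Theta(W^0)$ has expected length at least $c\mathcal L$ at $(\beta^0,W^0)$. Here*
$$\mathcal L=q\ \text{ in the logistic model},\qquad\mathcal L=q^{1/2}(K/n)^{1/4}\ \text{ in the linear model}.$$

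Each topic occurs in about $n/K$ documents, so the parametric length is $\sqrt{K/n}$. For $\alpha=1$ and $\rho=K/p$, the logistic bound exceeds it by a factor of order
$$\min\{(Kn/N)^{1/4},\ (p/N)^{1/2}\}.$$
The linear bound exceeds it by the square root of this factor. Both diverge when $N=o(\min\{Kn,p\})$.

## 5. Discussion

Under a harmonic mean condition, the difficulty of telling absent topics from faint ones can determine the minimax risk. No improvement in estimating $A$ or in correcting the bias of $\log\hat W$ removes it.

Three questions remain. First, outside the regimes of Corollary 3.3, our bounds can differ by logarithmic factors. Second, Algorithm 1 uses $A$ and the constants of the class, and it searches over sparse vectors. We make no claim about its running time or about attaining the rate with unknown $A$. Third, we have not shown that the lengths in Theorem 4.1 are attainable.

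## Supplement: Proofs

### S.1. Proof of Lemma 2.1

In the first case of the construction, $|\zeta|\le\gamma\sqrt{L/N}$ and $\mathbb E\zeta\ge0$. In the second, $0\le\zeta\le1$. In both, $\mathbb E(1-\zeta)^4\le1+CL/N$. Each product in $\hat g_i$ therefore has fourth moment at most $e^{CL}$.

For $x=\cos\varphi$,
$$0\le\frac{1-T_L(x)}{L^2(1-x)}=\frac{\sin^2(L\varphi/2)}{L^2\sin^2(\varphi/2)}\le\min\Big\{1,\frac2{L^2(1-x)}\Big\}.$$
So $G_L(1)=1$ and $|G_L|\le1$ on $[-1,1]$. A polynomial of degree $O(L)$ with this bound has $\sum_j|g_j|\le C^L$, as its Chebyshev expansion shows. Minkowski's inequality gives the bound on the fourth moment.

By independence, $\mathbb E\hat g_i=G_L(x)$ with $x=(1-\theta t_i)^m\in[0,e^{-m\theta t_i}]$. If $t_i=0$, this equals one. If $t_i>0$, then
$$0\le G_L(x)\le\frac{2^\alpha x}{L^{2\alpha}(1-x)^\alpha}\le\frac C{(L^2m\theta t_i)^\alpha}.$$
Here we used that $x/(1-x)^\alpha$ is increasing and that $e^{-z}(1-e^{-z})^{-\alpha}\le Cz^{-\alpha}$ for $z>0$. Finally, $L^2m\theta\asymp NL\theta\asymp1/\tau_L$. ∎

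### S.2. Proof of Theorem 3.1

By Hoeffding's inequality, the event $\max_i\|\hat W_i-W_i\|_\infty\le a/4$ fails with probability at most $2nKe^{-cN}\le1/n$. Its complement contributes at most $4B/n$ to the risk. From now on, condition on first batches for which the event holds.

Every $k\in S_i$ then has $W_{ki}\ge a/4$, so $|S_i|\le4/a$. Every clear document has $t_i=0$. If $t_i=0$, then $S_i$ is the support of $W_i$ and $\|X_i\|_2\le\sqrt{4/a}\log(4/a)$. Conditions (W2) and (W3) give
$$\kappa\|v\|_2^2\le\frac Kn\sum_{t_i=0}(X_i^\top v)^2\le C\|v\|_2^2\qquad(\mathbf 1^\top v=0).\tag{5}$$

Let $\bar\phi_{L,i}(\eta)=\mathbb E\phi_L(y_i,\eta)$. This equals $\omega^{-1}\sin\{\omega(X_i^\top\beta-\eta)\}$ in the linear model and $\dot\psi(X_i^\top\beta)-\dot\psi(\eta)$ in the logistic model. In both, $|\bar\phi_{L,i}|\le CL^{-\iota/2}$. Put
$$U_L(b)=\frac Kn\sum_{t_i=0}X_i\bar\phi_{L,i}(X_i^\top b),\qquad\text{so that }U_L(\beta)=0.$$

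**Lemma S.1.** *There is a constant $C_0\ge2$ such that, for every integer $1\le L\le\log n$,*
$$\sup_{b\in\mathcal B}\|\mathbb E\hat U_L(b)-U_L(b)\|_1\le C\pi_L,\qquad\mathbb E\sup_{b\in\mathcal B}\|\hat U_L(b)-\mathbb E\hat U_L(b)\|_\infty^4\le(C_0^L\lambda)^4.$$

*Proof.* For $k\in S_i$, consider the function
$$f(w)=\ell(w_k)\,\bar\phi_{L,i}\Big(\sum_{k'\in S_i}b_{k'}\ell(w_{k'})\Big).$$
It depends on at most $4/a$ variables, and its derivatives of order $J$ are bounded by $CL^{J/2}$. Expand it about $W_i$ to degree $J-1$.

A mixed central moment of order $1\le l<J$ of an average of $M$ independent copies of a bounded vector is a polynomial in $1/M$ of degree below $J$, with no constant term. The coefficients $d_j$ cancel all these terms. The $J$th absolute central moments are $O(N^{-J/2})$. Hence
$$\Big|\sum_jd_j\mathbb Ef(\hat W_i^{(j)})-f(W_i)\Big|\le C(L/N)^{J/2}\le CN^{-J/6}\le C\tau_L^\alpha L^{-1/2}.$$
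The last two steps use $L\le(2N)^{2/3}\le N$, $\tau_L\ge1/(2N^2)$ and $J\ge12\alpha+3$. Since $0\le\mathbb E\hat g_i\le1$, these errors contribute at most $C\pi_L$ to the $\ell_1$ bias.

After this replacement, the documents with $t_i=0$ contribute exactly $U_L(b)$. If $t_i>0$, then $t_i$ is at least some positive entry of $W_i$. By Lemma 2.1 and (W1), these documents contribute at most
$$CL^{-\iota/2}\frac Kn\sum_{t_i>0}(\tau_L/t_i)^\alpha\le C\pi_L$$
in $\ell_1$ norm. This proves the first bound.

For the second, symmetrize with independent random signs $\varepsilon_i$. It suffices to bound, for each fixed $j$, the maximum over $k$ of
$$\Phi_k=\sup_{\|b\|_2^2\le B}\Big|\sum_{i:k\in S_i}\varepsilon_i\hat g_i\hat X_{ik}^{(j)}\phi_L(y_i,b^\top\hat X_i^{(j)})\Big|.$$
Condition on the data and let $Y_k=\sum_{i:k\in S_i}\hat g_i^2$. As a function of $b^\top\hat X_i^{(j)}$, the $i$th summand has supremum and Lipschitz constant at most $C^L|\hat g_i|$.

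The contraction principle states that
$$\mathbb E\sup_{z\in T}\Big|\sum_i\varepsilon_if_i(z_i)\Big|\le2\,\mathbb E\sup_{z\in T}\Big|\sum_i\varepsilon_iz_i\Big|$$
for bounded $T$ and 1-Lipschitz functions $f_i$ that vanish at zero (Ledoux and Talagrand, 1991, Theorem 4.12). Treating the value at $b=0$ separately, we obtain
$$\mathbb E_\varepsilon\Phi_k\le C^L\Big\{Y_k^{1/2}+\mathbb E_\varepsilon\Big\|\sum_{i:k\in S_i}\varepsilon_i|\hat g_i|\hat X_i^{(j)}\Big\|_2\Big\}\le C^LY_k^{1/2}.$$
By the bounded differences inequality, $\Phi_k-\mathbb E_\varepsilon\Phi_k$ is sub-Gaussian on the same scale. Thus
$$\mathbb E_\varepsilon\max_k\Phi_k^4\le C^L\log^2K\,\max_kY_k^2.$$
Each $Y_k$ has at most $Hn/K$ independent terms. Lemma 2.1 and $n\ge K^2$ give
$$\mathbb E\max_kY_k^2\le2\max_k(\mathbb EY_k)^2+2\sum_k\operatorname{Var}Y_k\le C^L\{(n/K)^2+n\}\le C^L(n/K)^2.$$
Multiplying by $(K/n)^4$ completes the proof. ∎

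Now let $L$ be as in Algorithm 1. Since $\pi_1^2/\lambda^2=R/\log K\le n$, we have $L\asymp L_*$ and $L\le\log n$. Define
$$Z=\max_{l\in\{1,L\}}\sup_{b\in\mathcal B}\|\hat U_l(b)-U_l(b)\|_{(l)}.$$
Lemma S.1 gives $\mathbb EZ^4\le C$. The objective of Algorithm 1 is at most $Z$ at $\beta$, so $\|U_l(\hat\beta)\|_{(l)}\le2Z$. Consequently
$$\sum_k\big(|U_l(\hat\beta)_k|-2Z\lambda_l\big)_+\le2Z\pi_l,\qquad l\in\{1,L\}.\tag{6}$$

Put $v=\beta-\hat\beta$, $x=U_1(\hat\beta)$ and $x_k^+=(|x_k|-2Z\lambda_1)_+$. For documents with $t_i=0$, the logistic predictors are bounded, and the argument of the sine in $U_1$ has absolute value at most one. So (5) gives $v^\top x\ge c\|v\|_2^2$. Also $v^\top x\le2Z\lambda_1\|v\|_1+\|v\|_2\|x^+\|_2$, and $v$ is $2s$-sparse. Therefore
$$\|v\|_2\le C\big(Z\sqrt s\lambda+\|x^+\|_2\big)\le CZ(\sqrt s\lambda+\pi_1).\tag{7}$$
This proves the theorem if $\pi_1\le\sqrt s\lambda$.

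Otherwise $\|v\|_2\le CZ\pi_1$. In the logistic model $U_1=U_L$. In the linear model, (5) and $|\sin z-z|\le z^2$ give
$$\|U_1(\hat\beta)-U_L(\hat\beta)\|_1\le C\sqrt L\|v\|_2^2\le CZ^2\sqrt L\pi_1^2\le CZ^2\pi_L.$$
The last step uses (2) and $\pi_L\ge\pi_1L^{-(3\alpha+1)/2}$. In either model, (6) now yields
$$\sum_k(|x_k|-2Z\lambda_L)_+\le C(Z+Z^2)\pi_L.$$
Since $x_k^+\le\min\{x_k^+,2Z\lambda_L\}+(|x_k|-2Z\lambda_L)_+$ and $\|x^+\|_1\le2Z\pi_1$,
$$\|x^+\|_2\le2Z\sqrt{\lambda_L\pi_1}+C(Z+Z^2)\pi_L.$$
The choice of $L$ gives $C_0^{2L}\le C_0^2\pi_1/\lambda$. Hence $\sqrt{\lambda_L\pi_1}\le C\pi_1C_0^{-L/2}\le C\pi_L$. Substitute this into the first inequality of (7), square, and take expectations. As $\pi_L\asymp\pi_{L_*}$, the theorem follows. ∎

### S.3. Perturbations of a Regular Design

Divide the first $3r+3$ topics into $r+1$ consecutive triples. With $b_0=\sqrt{B/\{8(r+1)\}}$, set
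$$h=\sum_{l=0}^r(e_{3l+1}-e_{3l+2}),\qquad\beta^0=b_0\sum_{l=0}^r(e_{3l+3}-e_{3l+2}),\qquad\beta^1=\beta^0+\delta h.$$
Both $\beta^0$ and $\beta^1$ lie in $\mathcal B$ for $0<\delta\le b_0$. Let $I$ be the set of documents of $W^0$ that contain one of these topics. By (W2), $|I|\le Cn/K$. The other documents are left unchanged, and their data have the same law under $\beta^0$ and $\beta^1$.

Fix $i\in I$. Write $w^0=W_i^0$, let $S$ be its support, and put
$$\eta=X(w^0)^\top\beta^0,\qquad\xi=X(w^0)^\top h,\qquad h_S=\sum_{k\in S}h_k,\qquad\beta_S=\sum_{k\in S}\beta_k^0.$$
All four numbers are bounded. Since $|S|\le r$, some triple is disjoint from $S$. Let $z(t,u)$ be the vector supported on that triple whose entries sum to one and are proportional to
$$\Big(e^{-\xi}(1-t)^{-h_S},\ \ 1,\ \ e^{u/b_0}(1-t)^{-\beta_S/b_0}\Big).$$
Define $w(t,u)=(1-t)w^0+tz(t,u)$. For $0<t\le1/2$ and $u\in\mathbb R$, substitution gives
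$$X(w(t,u))^\top h=0,\qquad X(w(t,u))^\top\beta^0=\eta+u,\qquad\sum_{k:w_k(t,u)>0}w_k(t,u)^{-\alpha}\le Ct^{-\alpha}e^{u^2}.\tag{8}$$
Thus a perturbed document has predictor $\eta+u$ under both coefficient vectors, however small $t$ is. The unperturbed document has predictor $\eta$ under $\beta^0$ and $\eta+\delta\xi$ under $\beta^1$.

Let $F_u$ be the law of a response with predictor $\eta+u$. Then $\|F_u\|_{F_0}\le Ce^{u^2}$. Let $P_0$ and $P_{t,u}$ be the laws of the word sequence under $w^0$ and $w(t,u)$.

**Lemma S.2.** *There is a decomposition $P_{t,u}=P'_{t,u}+P''_{t,u}$ whose terms extend analytically in $t$ to a complex disc $|t|\le t_*$, where $t_*>0$ is a constant. We have $P'_{0,u}=P_0$ and, on this disc and for all real $u$,*
$$\|P'_{t,u}\|_{P_0}\le e^{CN(\rho|t|+|t|^2)},\qquad\|P''_{t,u}\|_1\le2N\rho|t|\,e^{CN(\rho|t|+|t|^2)}.$$

*Proof.* Choose $t_*$ so that, for $|t|\le2t_*$, the three numbers defining $z$ have arguments in $[-\pi/3,\pi/3]$. Then $z$ is analytic there and $\|z\|_1\le2$, uniformly in $u$.

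Let $D^0=Aw^0$, and split $Aw(t,u)=D'+D''$ with
$$D'=D^0+tv,\qquad v=(Az)1_V-D^0,\qquad D''=t(Az)1_{V^c}.$$
The document contains one of the first $3r+3$ topics with weight at least $a$. So (A2) gives
$$|v_j|\le(1+2\gamma/a)D_j^0,\qquad\Big|\sum_jv_j\Big|\le2\rho,\qquad\|D''\|_1\le2\rho|t|.$$
It follows that $\|D'\|_{D^0}^2\le1+4\rho|t|+C|t|^2$. Take $P'=(D')^{\otimes N}$ and $P''=(D'+D'')^{\otimes N}-P'$. The first bound follows by multiplicativity. The second follows from
$$\|P''\|_1\le N\|D''\|_1(\|D'\|_1+\|D''\|_1)^{N-1}.\qquad∎$$

**Lemma S.3.** *Suppose each document in $I$ is replaced, with probability at most $\epsilon$, by a random $w(t,u)$ with $0<t\le1/2$, and that $\mathbb E[t^{-\alpha}e^{u^2};\text{ replaced}]\le\epsilon K$. Then the resulting design lies in $\mathcal W(H,\kappa)$ with probability at least $1-C\epsilon$.*

*Proof.* By (8), the replaced documents contribute at most $C\epsilon$ in expectation to the left side of (W1). Their expected number is at most $C\epsilon n/K$. Each replacement raises a topic count by at most one, and lowers the left side of (W3) by at most $CK\|v\|_2^2/n$. Since $W^0\in\mathcal W(H/2,2\kappa)$, Markov's inequality gives the claim. ∎

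The next two lemmas supply signed measures for $t$ and for $u$.

**Lemma S.4.** *For $M>0$ and an integer $L\ge1$, there is a signed measure $\nu_1$ on $[M/(4L^2),M]$ with $\|\nu_1\|_1\le2$ and the following property. If $f$ is analytic on $|t|\le2M$, with values in a finite-dimensional normed space, then*
$$\Big\|\int f\,d\nu_1-f(0)\Big\|\le2^{1-L}\max_{|t|\le2M}\|f(t)\|.$$

*Proof.* By the extremal property of Chebyshev polynomials, a polynomial of degree at most $L$ that is bounded by one on the interval has absolute value at zero at most
$$T_L\Big(\frac{4L^2+1}{4L^2-1}\Big)=\cosh\Big(2L\operatorname{artanh}\frac1{2L}\Big)\le\cosh(\log3)<2.$$
The Hahn–Banach and Riesz theorems give a measure $\nu_1$ of norm at most two that represents evaluation at zero on these polynomials. Thus only the Taylor terms of $f$ of degree $j>L$ remain. By Cauchy's estimate, each contributes at most $2\cdot2^{-j}\max\|f\|$. ∎

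**Lemma S.5.** *For $|\epsilon|\le1/2$ and an integer $L\ge1$, there is a compactly supported signed measure $\nu_2$ with $\nu_2(\mathbb R)=0$ such that*
$$\int e^{u^2}d|\nu_2|\le C|\epsilon|L^{\iota/2},\qquad\Big\|F_\epsilon-F_0-\int F_u\,d\nu_2\Big\|_{F_0}\le C|\epsilon|L^{\iota/2}2^{-L/2}.$$

*Proof.* In the logistic model, $F_\epsilon-F_0=c_\epsilon(F_1-F_0)$ with $|c_\epsilon|\le C|\epsilon|$. Put masses $c_\epsilon$ at one and $-c_\epsilon$ at zero.

In the linear model we use a weighted Bernstein inequality of Freud's type, whose short proof we include. Let $f$ be a polynomial of degree at most $L$ with $|f(u)|\le e^{u^2}$ on $[-\sqrt L,\sqrt L]$. Then $f(u)(1-u^2/L)^L$ has degree at most $3L$ and is bounded by one there. By Bernstein's inequality, its derivative has absolute value at most $3L/\sqrt{L-u^2}$. On $|u|\le1/2$, the factor $(1-u^2/L)^L$ is at least $3/4$ and has derivative bounded by one. Hence $|f'|\le C\sqrt L$ there, and $|f(\epsilon)-f(0)|\le C|\epsilon|\sqrt L$.

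The Hahn–Banach and Riesz theorems now give $\nu_2$ that satisfies the first bound and has $\int f\,d\nu_2=f(\epsilon)-f(0)$ for all polynomials of degree at most $L$. In particular $\nu_2(\mathbb R)=0$.

The inner product of $F_u$ and $F_{u'}$ for the norm $\|\cdot\|_{F_0}$ is $e^{uu'}$. The square of the norm in the second bound is therefore
$$\sum_{j>L}\frac1{j!}\Big(\epsilon^j-\int u^jd\nu_2\Big)^2.$$
Since $|u|^je^{-u^2}\le\{j/(2e)\}^{j/2}$ and $j!\ge(j/e)^j$, its $j$th term is at most $C\epsilon^2L2^{-j}$. ∎

We also use the following inequality. If probability measures $Q_0,Q_1$ satisfy $Q_0\ge\frac12P_0\otimes F_0$ and $|Q_1-Q_0|\le|\Delta'|+|\Delta''|$, then
$$d_H^2(Q_0,Q_1)\le8\|\Delta'\|_{P_0\otimes F_0}^2+2\|\Delta''\|_1.\tag{9}$$
Indeed, the densities satisfy $(\sqrt{q_1}-\sqrt{q_0})^2\le\min\{(q_1-q_0)^2/q_0,\ |q_1-q_0|\}$. Apply the first bound where $|\Delta'|\ge|\Delta''|$ and the second elsewhere.

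### S.4. Proof of Theorem 3.2

*The term $\pi_{L^*}^2$.* Put
$$L=\lceil2L^*\rceil,\qquad M=c_1L^2\tau_L,\qquad\delta=c_2\pi_L,\qquad\bar q=\delta L^{\iota/2}=c_2K\tau_L^\alpha.$$
We choose the small constant $c_1$ first and $c_2$ afterwards. By (2), $R,R'\le n$, so $L\le3\log n$. The definition of $\tau_L$ gives
$$NM^2\le c_1^2L,\qquad N\rho M\le c_1L,\qquad M\le c_1L\tau_1.$$
Fix $c_1$ so that $2M\le\min\{t_*,1,\sqrt{\log n/N}\}$ and the exponentials in Lemma S.2 are at most $e^{L/10}$ on $|t|\le2M$.

For each $i\in I$, take $\nu_1$ from Lemma S.4 and $\nu_2$ from Lemma S.5 with $\epsilon=\delta\xi$. Let $\Xi_0$ and $\Xi_1$ be the positive and negative parts of $\nu_1\otimes\nu_2$. Since $\nu_2(\mathbb R)=0$, they have the same mass $q_i$, and $q_i\le C\bar q\le1$.

Under hypothesis $j\in\{0,1\}$, the coefficient vector is $\beta^j$. Independently over $i\in I$, document $i$ keeps the weights $w^0$ with probability $1/(1+q_i)$. Otherwise it receives the weights $w(t,u)$, with $(t,u)$ drawn from $\Xi_j/q_i$.

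We have $t\ge c_1\tau_L/4$, so
$$\int t^{-\alpha}e^{u^2}d\Xi_j\le C\bar q\tau_L^{-\alpha}=Cc_2K.$$
Also $\|w(t,u)-w^0\|_1=2t\le2M$. By Lemma S.3, each prior gives $\Theta(W^0)$ probability at least $7/8$ when $c_2$ is small.

Let $Q_j$ be the joint law of the words and the response of document $i$ under hypothesis $j$. By (8),
$$(1+q_i)(Q_1-Q_0)=P_0\otimes(F_{\delta\xi}-F_0)-\iint P_{t,u}\otimes F_u\,d\nu_1(t)\,d\nu_2(u)=\Delta'+\Delta'',$$
where
$$\Delta'=P_0\otimes\Big(F_{\delta\xi}-F_0-\int F_u\,d\nu_2\Big)-\int\Big(\int P'_{t,u}\,d\nu_1-P_0\Big)\otimes F_u\,d\nu_2,$$
$$\Delta''=-\int\Big(\int P''_{t,u}\,d\nu_1\Big)\otimes F_u\,d\nu_2.$$
Apply Lemma S.4 to the inner integrals, using Lemma S.2 and $P''_{0,u}=0$. Then apply Lemma S.5. This gives
$$\|\Delta'\|_{P_0\otimes F_0}\le C\bar q\big(2^{-L/2}+2^{-L}e^{L/10}\big),\qquad\|\Delta''\|_1\le C\bar qN\rho\tau_1L\,2^{-L}e^{L/10}.$$
By (9), $|I|\le Cn/K$ and $\bar q\le c_2\pi_1$,
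$$\sum_{i\in I}d_H^2(Q_0,Q_1)\le Cc_2\frac nK\big(\pi_1^2+\pi_1N\rho\tau_1\big)e^{-L/2}=Cc_2(R+R')e^{-L/2}\le Cc_2.$$
Squared Hellinger distance is subadditive over products. For small $c_2$, the two laws of the full data therefore differ by at most $1/4$ on every event.

For any estimator, the events $\{\|\hat\beta-\beta^j\|_2<\delta/2\}$, $j=0,1$, are disjoint. Under one of the hypotheses, the error is thus at least $\delta/2$ with probability at least $3/8$. Removing the prior mass outside $\Theta(W^0)$ leaves at least $1/4$. The maximal risk is at least $\delta^2/16\ge c\pi_{L^*}^2$.

*The sparse regression term.* Keep $W=W^0$. The Varshamov–Gilbert bound gives a set $\Omega\subset\{0,\pm1\}^{\lfloor K/2\rfloor}$ of at least three vectors, each with $\lfloor s/2\rfloor$ nonzero entries, with pairwise squared distances at least $cs$ and $\log|\Omega|\ge cs\log(eK/s)$. For $z\in\Omega$ put
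$$\beta^z=\epsilon\sum_kz_k(e_{2k-1}-e_{2k}),\qquad\epsilon^2=c'K\log(eK/s)/n.$$
For small $c'$, these vectors lie in $\mathcal B$, since $s\log(eK/s)\le K$ and $n\ge K^2$. In either model, the Kullback–Leibler divergence between two of the corresponding laws is at most
$$\tfrac12\sum_i\{X_i^\top(\beta^z-\beta^{z'})\}^2\le C(n/K)\epsilon^2s\le Cc'\log|\Omega|.$$
Fano's inequality gives a maximal risk of at least $c\epsilon^2s$. The larger of the two lower bounds is at least half their sum. ∎

### S.5. Proof of Corollary 3.3

Apply Theorem 3.2 to the design (3). The conditions on $s$ give $\log(eK/s)\asymp\log K$. If $R\le s\log K$, then $\pi_1^2=KR/n\le Ks\log K/n$, so the first term dominates both bounds.

Otherwise, $K$ is bounded or $R\ge\log^2K$, and in either case $L_*\asymp\log(e+R)$. Since $R'\le n$, each of the two conditions on $R$ gives $L^*\asymp\log(e+R)$.

In the special case (4), $\rho\lesssim N^{-1/2}$. Hence $\tau_L\asymp N^{-1/2}L^{-3/2}$, $R\asymp Kn/N$ and $R'/R=N\rho/K\lesssim1$. ∎

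### S.6. Proof of Theorem 4.1

Let $t=(\sqrt{KnN}+nN\rho)^{-1/(1+\alpha)}$, so that $q=Kt^\alpha$. By definition,
$$q^2Nt^2\le K/n,\qquad qN\rho t\le K/n.\tag{10}$$
Since $q\ge\sqrt{K/n}$, it follows that $\sqrt Nt\le1$ and $N\rho t\le1$. Thus $t\le2\tau_1$ and $q\le2^\alpha\pi_1\le1$. Also $\mathcal L\le q$.

Use the construction of Section S.3 with $\delta=c_3^2\mathcal L$, and put $q'=c_3q$ for a small constant $c_3$. The null hypothesis is $(\beta^0,W^0)$. Under the alternative, the coefficient vector is $\beta^1$, and each $i\in I$ is independently replaced by $w(t,u)$ with probability $q'$. Here $u=u_i$ solves
$$(1-q')\dot\psi(\eta+\delta\xi)+q'\dot\psi(\eta+u)=\dot\psi(\eta).$$
Because $\eta$ and $\xi$ are bounded, a solution exists with $|u|\le C\delta/q'\le Cc_3$. By Lemma S.3 and $2t\le\sqrt{\log n/N}$, this prior gives $\Theta(W^0)$ probability at least $7/8$.

For one document, $Q_0=P_0\otimes F_0$ and
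$$Q_1-Q_0=P_0\otimes\{(1-q')F_{\delta\xi}+q'F_u-F_0\}+q'(P'_{t,u}-P_0)\otimes F_u+q'P''_{t,u}\otimes F_u.$$
In the logistic model, the measure in braces is zero. In the linear model, the square of its norm $\|\cdot\|_{F_0}$ is
$$\sum_{j\ge2}\frac{\{(1-q')(\delta\xi)^j+q'u^j\}^2}{j!}\le\frac{C\delta^4}{q'^2}=Cc_3^6\frac Kn.$$
By Lemma S.2, $\|P'_{\cdot,u}\|_{P_0}\le C$ on the disc of radius $4\tau_1$. Cauchy's estimate gives
$$\|P'_{t,u}-P_0\|_{P_0}\le Ct/\tau_1=C(\sqrt Nt+N\rho t).$$
The same lemma gives $\|P''_{t,u}\|_1\le CN\rho t$. By (9) and (10), $d_H^2(Q_0,Q_1)\le Cc_3K/n$. For small $c_3$, the two laws of the full data therefore differ by at most $1/4$ on every event.

At $(\beta^0,W^0)$, the interval then contains both $\beta_1^0$ and $\beta_1^1=\beta_1^0+\delta$ with probability at least
$$1-0.05-(0.05+1/8)-1/4>1/2.$$
Its expected length is at least $\delta/2$. ∎

## References

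Aitchison, J. and Bacon-Shone, J. (1984), 'Log contrast models for experiments with mixtures', *Biometrika* **71**, 323–330.

Alzeley, O. and Tsagris, M. (2026), 'Modelling compositional data with structural zero values', arXiv:2608.29954.

Arora, S., Ge, R., Koehler, F., Ma, T. and Moitra, A. (2016), 'Provable algorithms for inference in topic models', *International Conference on Machine Learning*.

Battaglia, L., Christensen, T., Hansen, S. and Sacher, S. (2024), 'Inference for regression with variables generated by AI or machine learning', arXiv:2402.15585.

Cai, T. T. and Jin, J. (2010), 'Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing', *Annals of Statistics* **38**, 100–145.

Cai, T. T. and Low, M. G. (2011), 'Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional', *Annals of Statistics* **39**, 1012–1041.

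Candès, E. and Tao, T. (2007), 'The Dantzig selector: statistical estimation when p is much larger than n', *Annals of Statistics* **35**, 2313–2351.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021), 'Estimating minimum effect with outlier selection', *Annals of Statistics* **49**, 272–294.

Chen, M., Gao, C. and Ren, Z. (2018), 'Robust covariance and scatter matrix estimation under Huber's contamination model', *Annals of Statistics* **46**, 1932–1960.

Jiang, Z. (2026), 'Moment-based inference for regression with latent Dirichlet covariates', arXiv:2605.30718.

Jiao, J. and Han, Y. (2020), 'Bias correction with jackknife, bootstrap, and Taylor series', *IEEE Transactions on Information Theory* **66**, 4392–4418.

Kotekal, S. and Gao, C. (2024), 'Optimal estimation of the null distribution in large-scale inference', arXiv:2401.06350.

Ledoux, M. and Talagrand, M. (1991), *Probability in Banach Spaces*, Springer.

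Schwob, M. R. and Datta, J. (2026), 'Composition as direction: an active-set ray-based model for sparse high-dimensional compositional data', arXiv:2606.28738.

Shi, P., Zhou, Y. and Zhang, A. R. (2022), 'High-dimensional log-error-in-variable regression with applications to microbial compositional data analysis', *Biometrika* **109**, 405–420.

Wang, Q., Chai, S. and Gao, C. (2026), 'Adaptive confidence intervals in Efron's Gaussian two-groups model', arXiv:2604.26992.

Wu, R., Zhang, L. and Cai, T. T., 'Supervised topic modeling: optimal estimation and statistical inference', manuscript.

Wu, Y. and Yang, P. (2019), 'Chebyshev polynomials, moment matching, and optimal estimation of the unseen', *Annals of Statistics* **47**, 857–883.
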